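# An inexact block-decomposition method for conic programming with tight spectrum-dependent deterministic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an inexact block-decomposition (BD) method for standard form conic programs that have a surjective constraint operator $A$ and a primal-dual solution with no duality gap. Each iteration makes one cone projection and solves a linear system approximately, reusing Ritz vectors from earlier iterations. The residual for which Monteiro, Ortiz and Svaiter proved an $O(1/\sqrt k)$ best-iterate bound is $O(1/k)$ at the last iterate, by a known anchoring scheme. Our main result is that, in exact arithmetic, $k$ iterations take $O(kD_k)$ products with $A$ and $A^*$. Here $D_k$ is an explicit interpolation index of the singular values $s_1\ge s_2\ge\cdots$ of $A$, which the method need not know. Whenever $s_k^2$ exceeds the scaling parameter $\theta$ of the residual, this is optimal up to an absolute constant, among deterministic methods, on the class of operators whose singular values satisfy $s_{i+k}\le s_i'\le s_i$. If the singular values are prescribed exactly, it is optimal up to a factor $O(\log(1+s_1^2/\theta))$. Both lower bounds hold for linear and for semidefinite programs with free variables. Storage and vector operations are not counted.

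## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be finite dimensional inner product spaces with $\dim\mathcal Y=m$. Let $A:\mathcal X\to\mathcal Y$ be linear with singular values $s_1\ge\dots\ge s_m$, and let $K\subseteq\mathcal X$ be a closed convex cone with dual cone $K^*$. We consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle: A^*y+z=c,\ z\in K^*\}. \tag{1}$$

Standard form linear and semidefinite programs have $K=\mathbb R^{n_u}\times\mathbb R^{n_l}_+\times\mathcal S^{n_s}_+$. First-order methods for (1) are built from three operations:

- **O.1)** a *product*, that is, one evaluation of $A$ or of $A^*$;
- **O.2)** a projection onto $K$ or, equivalently, onto $K^*$;
- **O.3)** a projection onto $\{x:Ax=b\}$.

Monteiro, Ortiz and Svaiter [11] designed a BD method that avoids O.3, based on the hybrid proximal extragradient (HPE) method [16]. For scaling parameters $\theta,\xi>0$, their analysis controls

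$$\operatorname{res}(z,y,x):=\Big(\theta\operatorname{dist}(0,x+N_{K^*}(z))^2+\|Ax-b\|^2+\xi\|c-A^*y-z\|^2\Big)^{1/2}. \tag{2}$$

Let $d_0$ be the distance from the starting point to the zeros of (2), in the norm $(\theta^{-1}\|z\|^2+\|y\|^2+\xi^{-1}\|x\|^2)^{1/2}$. We call a triple a *$\delta$-solution* if its residual is at most $\delta\sqrt{\theta\xi}\,d_0$. Theorem 3.2 of [11] and its proof show that one of the first $k$ iterates is an $O(1/\sqrt k)$-solution. Each iteration takes $O(\sqrt\kappa\,\eta)$ conjugate gradient steps, where

$$\kappa:=\frac{\theta+s_1^2}{\theta+s_m^2},\qquad \eta:=\lceil\log_2(1+s_1^2/\theta)\rceil .$$

Anchoring has since improved the outer rate. Anchored extragradient methods [3, 10, 19] give $\delta$-solutions with $O((1+s_1/\sqrt\theta)/\delta)$ products and projections. Halpern-type splitting methods have $O(1/k)$ residuals with exact subproblem solutions [17] or with suitably summable errors [18]. Jiang and Yoon [8] obtain this rate under a relative error condition. Combining their framework with the inner estimate of [11] gives $O(1/\delta)$ projections and $O(\sqrt\kappa\,\eta/\delta)$ products.

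Finer spectral information has also been used. Zhao, Frangella and Udell [20] precondition inexact ADMM with a randomized low-rank approximation. Karmarkar, O'Carroll and Sidford [9] deflate $A$ during the run. They reach duality gap $\epsilon$ in composite games on Euclidean unit balls with $O((\|A\|_p/\epsilon)^{p/(p+1)})$ products, where $\|A\|_p$ is a Schatten norm with $p\ge1$. The lower bounds of [12, 13] are stated in terms of norms. Those of [4] cover randomized methods and outlying singular values, for a single linear system.

This paper determines how the number of products depends on the whole list of singular values. For a finite nonempty set $\Sigma\subset[1,\infty)$, the Lagrange weights

$$\alpha_t:=\prod_{u\in\Sigma\setminus\{t\}}\frac{u}{u-t}\qquad\text{satisfy}\qquad q(0)=\sum_{t\in\Sigma}\alpha_tq(t)\quad\text{if }\deg q<|\Sigma|. \tag{3}$$

We call $\Sigma$ *stable* if $\sum_t|\alpha_t|<2$.

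**Definition 1.1.** For an integer $\ell\ge1$, let $D_\ell=D_\ell(s)$ be the largest cardinality of a stable set $\{1=t_0<t_1<\dots<t_n\}$ such that each interval $(t_{i-1},t_i)$ contains at least $\ell$ of the numbers $s_1^2/\theta,\dots,s_m^2/\theta$, counted with multiplicity.

Suppose that $A$ is surjective and that (2) has a zero. We show that one algorithm, given no spectral information, finds a $(2/k)$-solution with $k$ projections and $O(kD_k)$ products (Theorem 3.1). If $s_k^2>\theta$, no deterministic method improves this number of products by more than an absolute constant on the class $s_{i+k}\le s'_i\le s_i$, or by more than $O(\eta)$ on the class $s'=s$ (Theorem 5.1).

Several ingredients are borrowed. The outer scheme is that of [8], and the block splitting and inner stopping test come from [11]. Deflation with recycled Ritz vectors is standard [6, 7, 14]. Placing polynomial roots at outlying eigenvalues is classical [1], and logarithm-free Krylov bounds for backward-error tests such as ours appear in [5]. Logarithmic potentials are used to study conjugate gradients in [2], and discretizing a measure by pieces of equal mass is a standard device [15]. The rotation argument in Section 5 is Nemirovsky's [12]. To our knowledge, the bounds on the total inner work and the matching lower bounds for conic programs are new.

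Section 2 reviews the anchored framework. Section 3 states the algorithm and the main theorem. Section 4 bounds the inner work, Section 5 proves the lower bounds, and Section 6 contains final remarks. Appendix A compares $D_\ell$ with a polynomial degree.

### 1.1 Notation

We write $\Pi_C$ and $N_C$ for the projection onto a closed convex set $C$ and its normal cone, which is empty outside $C$. We set $s_i:=0$ for $i>m$ and $m_\theta:=|\{i:s_i^2>\theta\}|$. For a self-adjoint operator $S$ and an interval $G$, $\#_G(S)$ is the number of eigenvalues of $S$ in $G$, with multiplicity. For a finite nonempty $\Sigma\subset[1,\infty)$, we define

$$\nu(\Sigma):=\min\{\deg q:\ q(0)=1,\ |q|\le1/2\text{ on }\Sigma\},$$

so that $1\le\nu(\Sigma)\le|\Sigma|$. Arithmetic is exact throughout.

## 2 An anchored HPE framework

This section recalls the outer convergence result. A point-to-set operator $T$ is *monotone* if $\langle v-v',w-w'\rangle\ge0$ whenever $v\in T(w)$ and $v'\in T(w')$. Given $w^0$ and $v^0:=0$, iteration $k\ge1$ of the framework sets

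$$p^k=\tfrac1k w^0+\tfrac{k-1}k w^{k-1},\qquad \hat w^k=p^k-\tfrac{k-1}k v^{k-1}, \tag{4}$$

and finds a pair $(w^k,v^k)$ with

$$v^k\in T(w^k),\qquad \|v^k+w^k-p^k\|\le\|w^k-\hat w^k\|. \tag{5}$$

The next result is the unit stepsize case of [8, Theorem 3.3]. We include its short proof, whose potential function goes back to [10, 19].

**Proposition 2.1.** *If $T$ is monotone and $0\in T(w^*)$, then $\|v^k\|\le2\|w^0-w^*\|/k$ for all $k\ge1$.*

*Proof.* Put $a_k=kv^k$, $u_k=w^k-w^0$, $h=a_k-a_{k-1}$ and $e=k(v^k+w^k-p^k)$. The inequality in (5) reads $\|e\|\le\|e-h\|$. Also,

$$(k-1)(u_k-u_{k-1})=e-a_k-u_k,\qquad k(u_k-u_{k-1})=e-a_k-u_{k-1}.$$

Multiplying the monotonicity inequality for $w^k$ and $w^{k-1}$ by $k(k-1)$ gives

$$0\le\langle a_k,e-a_k-u_k\rangle-\langle a_{k-1},e-a_k-u_{k-1}\rangle .$$

This also holds for $k=1$, where both terms vanish. Hence $V_k:=\frac12\|a_k\|^2+\langle a_k,u_k\rangle$ satisfies

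$$V_k-V_{k-1}\le\langle h,e\rangle-\tfrac12\|h\|^2=\tfrac12\big(\|e\|^2-\|e-h\|^2\big)\le0.$$

Since $V_0=0$, monotonicity gives $\frac12\|a_k\|^2\le\langle a_k,w^0-w^k\rangle\le\langle a_k,w^0-w^*\rangle$, and the claim follows. ∎

## 3 An anchored inexact BD algorithm for conic programming

We make two assumptions on (1):

- **B.1)** $A$ is surjective;
- **B.2)** the operator $T(z,y,x):=(x+N_{K^*}(z))\times\{Ax-b\}\times\{c-A^*y-z\}$ has a zero.

The zeros of $T$ are the primal-dual solutions with no duality gap. The operator is monotone, since it is the sum of a normal cone operator and an affine map with skew linear part. The substitution

$$(A,b,c)\to\Big(\frac A{\sqrt\theta},\frac b{\sqrt{\theta\xi}},\frac c{\sqrt\theta}\Big),\qquad (z,y,x)\to\Big(\frac z{\sqrt\theta},y,\frac x{\sqrt\xi}\Big) \tag{6}$$

reduces general $\theta,\xi$ to $\theta=\xi=1$. It preserves $d_0$, $D_\ell$ and $\delta$-solutions. We therefore describe the algorithm and give all proofs for $\theta=\xi=1$. For other values, the algorithm is applied after (6) and its iterates are mapped back.

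### 3.1 The inner solver

Let $H:=I+AA^*$. In each outer iteration we are given $g\in\mathcal Y$ and need $\Delta$ with

$$\|H\Delta-g\|\le\|\Delta\|. \tag{7}$$

The solver maintains a subspace $W\subseteq\mathcal Y$, an $H$-orthonormal basis $\{\phi_i\}$ of $W$, and the vectors $H\phi_i$. Define $Cy:=\sum_i\langle\phi_i,y\rangle\phi_i$. Then $CH$ is the $H$-orthogonal projector onto $W$, and $I-HC$ maps into $W^\perp$. Thus $S_W:=(H-HCH)|_{W^\perp}$ is a self-adjoint operator on $W^\perp$, and

$$\langle u,S_Wu\rangle=\min_{w\in W}\langle u+w,H(u+w)\rangle\ge\|u\|^2\qquad\forall u\in W^\perp. \tag{8}$$

> **Procedure Solve$(g)$**
>
> 1) Set $S=S_W$ and $g'=g-HCg$. For $n=0,1,\dots$, let $u_n$ minimize $\|g'-Su\|$ over $\mathcal V_n:=\operatorname{span}\{g',\dots,S^{n-1}g'\}$, where $\mathcal V_0=\{0\}$. Stop at the first $n$ with $\|g'-Su_n\|\le\|u_n\|$.
>
> 2) Output $\Delta=u_n+C(g-Hu_n)$.
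>
> 3) Let $\hat S$ be the compression of $S$ to $\mathcal V_n$, and let $U$ be the span of its eigenvectors with eigenvalues greater than $2$. If $\dim U\ge2$, replace $W$ by $W\oplus U$.

We call $n$ the *length* of the call, and the eigenvalues of $\hat S$ its *Ritz values*. By (8), the Ritz values are at least $1$.

Three observations are in order. First, step 1 is MINRES, and it stops at the latest when $\mathcal V_n$ is invariant under $S$. Second, $g-H\Delta=g'-Su_n$, and $\|\Delta\|\ge\|u_n\|$ because $\Delta-u_n\in W$ and $u_n\perp W$. Hence (7) holds. Third, the call evaluates $H$ only on a basis of $\mathcal V_n$, that is, $n$ times. Every other image under $H$ that it needs is a linear combination of these images and stored ones.

### 3.2 The algorithm and its complexity

> **Algorithm 1: Anchored inexact BD method for (1)**
>
> 0) Let $w^0=(z^0,y^0,x^0)$ be given. Set $v^0=0$, $W=\{0\}$ and $k=1$.
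>
> 1) Compute $p^k=(p_z,p_y,p_x)$ and $\hat w^k=(\hat z,\hat y,\hat x)$ from (4), and set $z^k=\Pi_{K^*}(p_z-\hat x)$.
>
> 2) Set $\bar x=p_x+A^*\hat y+z^k-c$, $\ g=p_y-\hat y-A\bar x+b$ and $\Delta=\text{Solve}(g)$.
>
> 3) Set $y^k=\hat y+\Delta$, $\ x^k=\bar x+A^*\Delta$, $\ w^k=(z^k,y^k,x^k)$ and
> $$v^k=(x^k+p_z-\hat x-z^k,\ Ax^k-b,\ p_x-x^k).$$
>
> 4) Set $k\leftarrow k+1$ and go to step 1.

Let $J_k$ be the total length of the first $k$ calls to Solve. The first $k$ iterations use $k$ cone projections and $2J_k+4k$ products.

**Theorem 3.1.** *Assume B.1 and B.2, and let $\theta,\xi>0$. For every $k\ge1$, Algorithm 1 satisfies:*

*a) $\operatorname{res}(z^k,y^k,x^k)\le 2\sqrt{\theta\xi}\,d_0/k$;*

*b) $J_k\le(11k+3\ell)D_\ell$ for every integer $\ell\ge1$, and in particular $J_k\le14kD_k$;*

*c) $J_k\le r+k+2k\max\{1,s_{r+1}/\sqrt\theta\}$ for every integer $r\ge0$;*

*d) after $k$ iterations, $\dim W\le\min\{J_k,2m_\theta\}$.*

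*Proof of a).* Step 1 gives $p_z-\hat x-z^k\in N_{K^*}(z^k)$, and steps 2 and 3 give $p_x-x^k=c-A^*y^k-z^k$. Thus $v^k\in T(w^k)$. Moreover,

$$v^k+w^k-p^k=(x^k-\hat x,\ H\Delta-g,\ 0).$$

Since $\Delta=y^k-\hat y$, (7) implies (5). Now apply Proposition 2.1 and $\operatorname{res}(w^k)\le\|v^k\|$. ∎

Parts b)–d) are proved in Section 4. We first note some consequences.

First, Proposition A.1 with $\ell=1$ and the usual Chebyshev estimate give $D_1=O(\sqrt\kappa\,\eta)$. So the average number of inner steps is never of larger order than the bound in [11].

Second, b) exploits clusters and outliers anywhere in the spectrum. If all but $k$ of the singular values take at most $p$ distinct values, Definition 1.1 gives $D_k\le p+2$. Then $J_k\le14(p+2)k$, regardless of $\|A\|$, $\kappa$ and $m$.

Third, in c) each of the $r$ largest singular values costs one inner step over the entire run. Since $s_{r+1}\le\|A\|_p(r+1)^{-1/p}$, it follows that

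$$J_k\le3k+3\big(k\|A\|_p/\sqrt\theta\big)^{p/(p+1)}\qquad\forall p>0.$$

This is the exponent of [9], here for the residual (2), for all $p>0$ at once, and with only $k$ projections.

## 4 The total cost of the inner iterations

This section has two subsections. The first shows that several stable sets can be merged into one sparser stable set. The second applies this to the Ritz values of all the calls.

### 4.1 Stable sets

**Lemma 4.1.** *Let $\Sigma\subset[1,\infty)$ be finite and nonempty.*

*a) $\nu(\Sigma)$ is the largest cardinality of a stable subset of $\Sigma$.*

*b) The minimum defining $\nu(\Sigma)$ is attained by a polynomial with all roots in $[1,\infty)$.*

*c) If $\Sigma$ is stable and $|\Sigma|\ge2$, then $\Sigma\setminus\{\max\Sigma\}$ is stable.*

*Proof.* a) Suppose a stable subset has $n$ points. By (3), every $q$ with $\deg q<n$ and $|q|\le1/2$ on that subset has $|q(0)|<1$. Hence $\nu(\Sigma)\ge n$.

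Conversely, let $d=\nu(\Sigma)$. In the $(d-1)$-dimensional affine space $\{q:\deg q<d,\ q(0)=1\}$, the convex sets $\{|q(t)|\le1/2\}$, $t\in\Sigma$, have no common point. By Helly's theorem, the same holds for some $d$ points of $\Sigma$. Let $\alpha_t$ be their weights. The interpolant with values $\operatorname{sgn}(\alpha_t)/\sum_u|\alpha_u|$ belongs to the affine space, so $\sum_u|\alpha_u|<2$.

b) Write a minimizer as $\prod_l(1-\zeta_lt)$ with $\zeta_l\in\mathbb C$. For $t\in\Sigma$, projecting $\zeta_l$ onto $[1/\max\Sigma,1]$ does not increase $|1-\zeta_lt|=t\,|1/t-\zeta_l|$.

c) Removing the largest point multiplies each remaining weight by $1-t/\max\Sigma\in(0,1)$. ∎

The next lemma is the reason that no logarithm appears in Theorem 3.1(b).

**Lemma 4.2.** *Let $\Sigma_1,\dots,\Sigma_k$ be stable sets, let $M\ge2k$, and put $n=\lfloor M^{-1}\sum_j(|\Sigma_j|-1)\rfloor$. Then there is a stable set $\{1=t_0<\dots<t_n\}$ such that*

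$$\sum_{j=1}^k|\Sigma_j\cap(t_{i-1},t_i)|\ge M-k,\qquad i=1,\dots,n. \tag{9}$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$.

We first attach a measure to each $\Sigma_j$. Let $R_j$ be the polynomial of degree less than $|\Sigma_j|$ that interpolates the signs of the weights of $\Sigma_j$. These signs alternate, and $1\le R_j(0)<2$ by (3). For $\varphi\in(0,\pi)$, the polynomial $R_j-\cos\varphi$ therefore has one zero in each open gap between consecutive points of $\Sigma_j$, and no other zeros.

Let $\rho_j$ be the counting measure of these zeros, averaged over $\varphi$ uniform in $(0,\pi)$. It gives mass one to each gap. It has no atoms, since a point is a zero for at most one $\varphi$. For real $w$, we have the classical identity

$$\Gamma(w):=\frac1\pi\int_0^\pi\ln|2w-2\cos\varphi|\,d\varphi=\operatorname{arccosh}\max\{1,|w|\}.$$

Factoring $(R_j(t)-\cos\varphi)/(R_j(0)-\cos\varphi)$ and averaging the logarithm of its modulus gives, for all real $t$,

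$$\int\ln|1-t/\zeta|\,d\rho_j(\zeta)=\Gamma(R_j(t))-\Gamma(R_j(0))\ge-\operatorname{arccosh}2>-\ln4 .$$

Since $M\ge2k$, the measure $\rho:=M^{-1}\sum_j\rho_j$ satisfies

$$\int\ln|1-t/\zeta|\,d\rho(\zeta)>-\ln2\qquad\forall t\in\mathbb R. \tag{10}$$

Set $t_0=1$ and choose $t_1,\dots,t_n$ with $\rho([1,t_i])=i$. An interval containing $a$ points of $\Sigma_j$ meets at most $a+1$ of its gaps, so it has $\rho_j$-mass at most $a+1$. Summing over $j$ proves (9).

It remains to prove stability. For $i\le n$, draw $\zeta_i$ at random from the probability measure $\rho|_{(t_{i-1},t_i)}$. Draw $\zeta_{n+1}$ from $\rho|_{(t_n,\infty)}$, completed to a probability measure by an atom at $+\infty$. Define

$$P(t)=\prod_{i=1}^{n+1}\Big(1-\frac t{\zeta_i}\Big),\qquad \omega(t)=\prod_{i=0}^n\Big(1-\frac t{t_i}\Big),\qquad \beta=\prod_{i=0}^n\frac{t_i}{\zeta_{i+1}}\ge0.$$

Let $\alpha_0,\dots,\alpha_n$ be the weights of $\{t_0,\dots,t_n\}$. Both $\alpha_i$ and $P(t_i)$ have sign $(-1)^i$. Since $P-\beta\omega$ has degree at most $n$, (3) yields

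$$\sum_{i=0}^n|\alpha_i|\,|P(t_i)|=1-\beta\le1.$$

By Jensen's inequality and (10),

$$\mathbb E|P(t_i)|\ge\exp\mathbb E\ln|P(t_i)|=\exp\int\ln|1-t_i/\zeta|\,d\rho(\zeta)>\tfrac12 .$$

Taking expectations in the previous display gives $\sum_i|\alpha_i|<2$. ∎

### 4.2 Ritz values and the proof of Theorem 3.1

We first bound the length of a call in terms of its own Ritz values.

**Lemma 4.3.** *Consider a call of length $n$, and let $\Theta:=\{\mu-1:\mu>2\text{ is a Ritz value}\}$.*

*a) If a polynomial $p$ has $p(0)=1$ and $|\mu p(\mu)|\le1/2$ at every Ritz value $\mu$, then $n\le\deg p$.*

*b) $n\le3\nu(\{1\}\cup\Theta)-1$.*

*c) $n\le\#_{(L,\infty)}(\hat S)+\sqrt{2L}$ for every $L\ge2$.*

*Proof.* a) Suppose $\deg p\le n-1$. Put $u^*=\hat S^{-1}g'$ and $\varepsilon=\|g'-Su_{n-1}\|$. Since $S=\hat S$ on $\mathcal V_{n-1}$, the minimality of $u_{n-1}$ gives

$$\varepsilon\le\|p(S)g'\|=\|\hat Sp(\hat S)u^*\|\le\|u^*\|/2.$$

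Since $\hat S\succeq I$, we also have $\|u^*-u_{n-1}\|\le\|\hat S(u^*-u_{n-1})\|=\varepsilon$. Hence $\|u_{n-1}\|\ge\varepsilon$, and the call would have stopped at $n-1$.

b) Let $d=\nu(\{1\}\cup\Theta)$. By Lemma 4.1(b), it is attained by $q(t)=\prod_{l=1}^d(1-\zeta_lt)$ with $\zeta_l\in(0,1]$. From $1-\sum_l\zeta_l\le q(1)\le1/2$ we get $q(-1)\ge1+\sum_l\zeta_l\ge3/2$. Define

$$\tilde q(t):=\frac{q(t-1)}{q(-1)}=\prod_{l=1}^d\Big(1-\frac t{\gamma_l}\Big),\qquad\gamma_l=1+1/\zeta_l\ge2.$$

Then $0\le\tilde q\le2/3$ on $[1,2]$, and $|\tilde q|\le1/3$ at $2$ and at every Ritz value above $2$. With $\sigma:=\sum_l1/\gamma_l$, we have $1-2\sigma\le\tilde q(2)\le1/3$, so $\sigma\ge1/3$.

The polynomial $p(t)=\tilde q(t)^2(1-\tilde q(t))/(\sigma t)$ has degree $3d-1$ and $p(0)=1$. Since $0\le3y^2(1-y)\le4/9$ for $y\in[-1/3,2/3]$, part a) applies.

c) Let $T_a$ be the Chebyshev polynomial of degree $a=\lceil\sqrt{2L}\rceil$. The polynomial

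$$p_L(t)=\frac{L\,(1-T_a(1-2t/L))}{2a^2t}$$

has degree $a-1$, equals $1$ at $0$, and satisfies $|tp_L(t)|\le1/2$ on $[0,L]$. Multiply it by $1-t/\mu$ for each Ritz value $\mu>L$ and apply a). ∎

Ritz values need not approximate eigenvalues of $H$. Nevertheless, they cannot greatly outnumber those eigenvalues in any interval.

**Lemma 4.4.** *Let a call change $W$ to $W_+$, and let $G=(a,a')$ with $2\le a<a'\le\infty$. Put $\chi=1$ if $a'=\infty$ and $\chi=2$ otherwise. Then*

$$\#_G(\hat S)+\#_G(S_{W_+})\le\#_G(S_W)+\chi. \tag{11}$$

*Consequently, if $\hat S_j$ denotes the compression in the $j$th call, then*

$$\sum_{j=1}^k\#_G(\hat S_j)\le\#_G(H)+\chi k. \tag{12}$$

*Proof.* If $\dim U\le1$, then $W_+=W$ and $\#_G(\hat S)\le1$, so (11) holds. Otherwise, decompose $W^\perp=U\oplus W_+^\perp$ and write

$$S_W=\begin{pmatrix}\Lambda&B^*\\B&S'\end{pmatrix},\qquad\Lambda=\hat S|_U .$$

By (8), $S_{W_+}=S'-B\Lambda^{-1}B^*$. On $\mathcal V_n$, the map $S_W-\hat S$ has rank at most one, because it vanishes on $\mathcal V_{n-1}$. Since $U$ is invariant under $\hat S$, the restriction of this map to $U$ is $B$. So $\operatorname{rank}B\le1$.

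The quadratic forms of $S_W$ and $\Lambda\oplus S_{W_+}$ agree on $U\oplus\ker B^*$, which has codimension at most one. By the Courant–Fischer theorem, their numbers of eigenvalues in $(a,\infty)$ differ by at most one. The same holds for $[a',\infty)$ when $a'$ is finite. Since $\#_G(\Lambda)=\#_G(\hat S)$, (11) follows. Summing it over the calls gives (12). ∎

*Proof of Theorem 3.1(b)–(d).* Let $n_j$ be the length of the $j$th call, and let $\Theta_j$ be its set from Lemma 4.3.

b) By Lemmas 4.1(a) and 4.3(b), there are stable sets $\Sigma_j\subseteq\{1\}\cup\Theta_j$ with $n_j\le3|\Sigma_j|-1$. Apply Lemma 4.2 with $M=3k+\ell$ to obtain $t_0,\dots,t_n$.

By (9), each interval $(t_{i-1}+1,t_i+1)$ contains at least $2k+\ell$ Ritz values, counted over all calls. By (12), it contains at least $\ell$ eigenvalues of $H$. Thus $(t_{i-1},t_i)$ contains at least $\ell$ squared singular values, and so $n+1\le D_\ell$. Therefore

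$$J_k\le2k+3\sum_j(|\Sigma_j|-1)\le2k+3M(n+1)\le(11k+3\ell)D_\ell .$$

c) Take $L=2\max\{1,s_{r+1}^2\}$, so that $\#_{(L,\infty)}(H)\le r$. Sum Lemma 4.3(c) over the calls and use (12).

d) Clearly $\dim W\le J_k$. By (11), each enlargement of $W$ lowers $\#_{(2,\infty)}(S_W)$ by at least $\dim U-1\ge(\dim U)/2$. This count starts at $m_\theta$ and stays nonnegative. ∎

## 5 Lower complexity bounds

This section compares Algorithm 1 with arbitrary *deterministic methods*. Such a method is given $K$, $b$, $c$, $\theta$, $\xi$, the starting point and the singular values of the operator. It accesses the operator only through products at points of its choice. All other computation, including cone projections, is free.

Given a list $s_1\ge\dots\ge s_m>0$ and an integer $k\ge0$, let $\mathcal C_k(s)$ be the class of instances, with starting points, that satisfy B.1 and B.2 and have $m$ singular values $s_i'$ with

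$$s_{i+k}\le s_i'\le s_i,\qquad i=1,\dots,m.$$

These are the interlacing inequalities for restricting an operator to a subspace of codimension $k$. In $\mathcal C_0(s)$ the singular values are exactly $s$. The dimension of $\mathcal X$ is not fixed.

**Theorem 5.1.** *Let $k\ge1$ satisfy $s_k^2>\theta$, and let $D_k=D_k(s)$. Consider the task of finding a $1/(4k)$-solution.*

*a) On $\mathcal C_k(s)$, Algorithm 1 needs at most $8k$ projections and $204\,kD_k$ products.*

*b) On $\mathcal C_k(s)$, every deterministic method needs more than $kD_k/4-1$ products in the worst case.*

*c) On $\mathcal C_0(s)$, every deterministic method needs more than $kD_k/(8\eta)-1$ products in the worst case.*

*Parts b) and c) remain true if the starting point is $(c,0,0)$ and the cones are restricted to either one of the forms $\mathbb R^{n_u}\times\mathbb R_+^{n_l}$ and $\mathbb R^{n_u}\times\mathcal S_+^{n_s}$.*

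The proof uses two lemmas. The first is the rotation argument of [12], in the form needed here.

**Lemma 5.2.** *Let $\mathcal E$ be an orthogonal sum of subspaces, called blocks, and let $L:\mathcal E\to\mathcal E$ be linear. Let $F_0\subset\dots\subset F_{2N+1}$ be subspaces with $LF_i\subseteq F_{i+1}$. Assume that each $F_i$ is the sum of its intersections with the blocks, and that these intersections increase strictly in every block.*

*Consider a deterministic procedure that evaluates an unknown map at most $N$ times and returns a point. Then there is an orthogonal map $Q$, preserving each block and fixing $F_0$ pointwise, such that the point returned for the map $QLQ^*$ lies in $QF_{2N+1}$.*

*Proof.* We may assume that there are exactly $N$ queries, and we regard the output as query $N+1$. Start with $Q_0=I$. Suppose that the first $i$ queries for $Q_iLQ_i^*$ lie in $Q_iF_{2i-1}$, which is vacuous for $i=0$.

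Every $Q$ that agrees with $Q_i$ on $F_{2i}$ produces the same first $i$ answers, and hence the same next query $w$. In each block, $F_{2i+1}$ contains a unit vector orthogonal to $F_{2i}$. So there is a block-preserving orthogonal map $O$ that fixes $F_{2i}$ pointwise and satisfies $Q_i^*w\in OF_{2i+1}$. Set $Q_{i+1}=Q_iO$, and finally take $Q=Q_{N+1}$. ∎

The second lemma links $k$ stable sets into one conic program.

**Lemma 5.3.** *Let $\theta=\xi=1$. Suppose that the squares of a list $s'$ of $m$ positive numbers contain, in disjoint positions, stable sets $\Sigma_1,\dots,\Sigma_k$ with $P$ points in total. Then no deterministic method with $N\le P/2-1$ products finds a $1/(4k)$-solution of every instance in $\mathcal C_0(s')$. This holds under the restrictions at the end of Theorem 5.1.*

*Proof.* **The operator.** For $j=1,\dots,k$, let $E_j=\mathbb R\times\mathbb R^{\Sigma_j}$. Let $A$ map $(x_0,(x_t))\in E_j$ to $(\sqrt t\,x_t)$ in a separate copy of $\mathbb R^{\Sigma_j}$. Add a diagonal block, on a space $E_0$, for the unused singular values. Add also two spaces $Z_1,Z_2$ of dimension at least $P$ on which $A$ vanishes. Then $A$ is surjective with singular values $s'$.

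Using the weights $\alpha_t$ of $\Sigma_j$, define in $E_j$

$$e_j=(1,0),\qquad f_j=\big(1,(\sqrt{|\alpha_t|})_t\big),\qquad h_j=\big(1,(-\operatorname{sgn}(\alpha_t)\sqrt{|\alpha_t|})_t\big),$$

and put $h_0=0$. By (3),

$$\langle h_j,q(A^*A)f_j\rangle=q(0)-\sum_t\alpha_tq(t)=0\qquad\text{if }\deg q<|\Sigma_j|. \tag{13}$$

In particular, all the vectors $f_j,h_j$ are mutually orthogonal. Their squared norms are at most $3$.

Let $\mathcal X_2=Z_2\oplus\operatorname{span}\{f_j-h_{j-1}:1\le j\le k\}$ and $\mathcal X_1=\mathcal X_2^\perp$. Set

$$x^*=\sum_{j=1}^ke_j-\frac{f_1}{\|f_1\|^2},\qquad b=Ax^*=-\frac{Af_1}{\|f_1\|^2}.$$

Direct computation gives $x^*\in\mathcal X_1$, $\|x^*\|^2\le k$ and $\langle h_k,x^*\rangle=1$.

**A residual bound.** Write

$$h_k=\sum_{j=1}^k(f_j-h_{j-1})+\sum_{j=1}^k(h_j-f_j). \tag{14}$$

Both sums have norm at most $\sqrt{6k}$. The first lies in $\mathcal X_2$. The second lies in the span of right singular vectors with singular values at least $1$. Taking the inner product with $x^*-x$ shows that

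$$x\perp h_k\quad\Longrightarrow\quad 1\le\sqrt{6k}\,\big(\|\Pi_{\mathcal X_2}x\|+\|Ax-b\|\big). \tag{15}$$

**Hiding $h_k$.** Number the pairs $(j,l)$ with $1\le l\le|\Sigma_j|$ lexicographically by $i=0,\dots,P-1$. For the pair with number $i$, let $V_i$ be spanned by:

- the spaces $E_0,\dots,E_{j-1}$;
- the vectors $(A^*A)^af_j$ with $0\le a<l$;
- the first $i$ coordinate vectors of each of $Z_1$ and $Z_2$.

By (13), $V_i\perp h_k$, and each vector $f_a-h_{a-1}$ either lies in $V_i$ or is orthogonal to it. Hence $V_i$ splits along $\mathcal X_1\oplus\mathcal X_2$. Both parts increase strictly because of $Z_1$ and $Z_2$. The spaces $AV_i$ also increase strictly, since the points of each $\Sigma_j$ are distinct and its weights are nonzero. Finally, $A^*AV_i\subseteq V_{i+1}$ and $b\in AV_0$.

Lemma 5.2 therefore applies with blocks $\mathcal Y,\mathcal X_1,\mathcal X_2$, with $L(y,x)=(Ax,A^*y)$, and with $F_i=AV_i\times V_i$ for $i\le2N+1\le P-1$. The rotated operators are $A_Q=Q_{\mathcal Y}AQ_{\mathcal X}^*$, and they satisfy $A_QQ_{\mathcal X}x^*=b$.

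**The cone and the objective.** The map $\Pi_{\mathcal X_1}A^*$ is injective. Indeed, if $A^*y\in\mathcal X_2$, then $A^*y=\sum_j\beta_j(f_j-h_{j-1})$, since $Z_2\subseteq\ker A$. Orthogonality to the vectors $e_j\in\ker A$ forces $\beta_1=\dots=\beta_k=0$, so $y=0$. Hence there is $\beta>0$, independent of $Q$, with $\|\Pi_{\mathcal X_1}A_Q^*y\|\ge\beta\|y\|$ for all $y$.

Choosing $\dim Z_2$ suitably, identify $\mathcal X_2$ isometrically with $\mathbb R^{n_l}$ or $\mathcal S^{n_s}$. Let $K_2$ be the nonnegative or semidefinite cone, and let $\mathbf 1$ be the all-ones vector or the identity matrix. Put

$$K=\mathcal X_1\times K_2,\qquad c=(0,\gamma\mathbf 1),\qquad\gamma=2+\|A\|/\beta .$$

None of these data depend on $Q$. The triple $(c,0,Q_{\mathcal X}x^*)$ solves the instance with operator $A_Q$. So $d_0\le\sqrt k$ for the starting point $(c,0,0)$.

Now take $Q$ from Lemma 5.2, so that the output $(z,y,x)$ satisfies $Q_{\mathcal X}^*x\perp h_k$. Suppose it is a $1/(4k)$-solution. Then its residual is at most $1/(4\sqrt k)\le1$.

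Since $z\in K^*=\{0\}\times K_2$, we get $\|y\|\le1/\beta$, and then $\|z-c\|<\gamma$. So the second component of $z$ is interior to $K_2$, and $N_{K^*}(z)=\mathcal X_1$. Applying (15) to $Q_{\mathcal X}^*x$ gives

$$\operatorname{res}(z,y,x)^2\ge\|\Pi_{\mathcal X_2}x\|^2+\|A_Qx-b\|^2\ge\frac1{12k}>\frac1{16k},$$

a contradiction. ∎

*Proof of Theorem 5.1.* Since $s_k^2>1$ and $\{1,t\}$ is stable for every $t>3$, we have $D_k\ge2$.

a) For an instance in $\mathcal C_k(s)$, every open interval contains at most $k$ more entries of $s'$ than of $s$. Hence $D_{2k}(s')\le D_k$. By Theorem 3.1, $8k$ iterations suffice and $J_{8k}\le94kD_k$. The number of products is at most $188kD_k+32k\le204kD_k$.

b) Let $t_0,\dots,t_n$ attain $D_k=n+1$. In each interval $(t_{j-1},t_j)$, lower the $k$ squared singular values of largest index to $t_{j-1}$. The new list $s'$ is still ordered, and $s_i'\le s_i$. If entry $i$ was lowered to $t_{j-1}$, then $s_{i+k}^2\le t_{j-1}$. So $s_{i+k}\le s_i'$ for all $i$, that is, $\mathcal C_0(s')\subseteq\mathcal C_k(s)$.

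The squares of $s'$ contain $k$ copies of $\{t_0,\dots,t_{n-1}\}$, which is stable by Lemma 4.1(c). Apply Lemma 5.3 with $P=kn\ge kD_k/2$.

c) Split $\{1,\dots,m_\theta\}$ into its $k$ residue classes modulo $k$. By Proposition A.1 and Lemma 4.1(a), the squared singular values of each class contain a stable set with at least $D_k/(4\eta)$ points. Apply Lemma 5.3 with $s'=s$. ∎

The same construction shows that the order of the number of projections is also optimal when the cone is accessible only through O.2.

**Proposition 5.4.** *Let $A$ be surjective with $s_k^2\ge\theta$ and $\dim\ker A\ge k$. Consider a deterministic method that knows $A$ but accesses $K$ through at most $(k-3)/2$ projections. It fails to find a $1/(4k)$-solution of some instance satisfying B.2 in which $K$ is a subspace.*

*Proof.* Take orthonormal $e_1,\dots,e_k\in\ker A$ and the leading right singular vectors $u_1,\dots,u_k$. Put $f_j=e_j+u_j$ and $h_j=e_j-u_j$, and define $h_0$, $x^*$ and $b$ as above. Let $c=0$, $w^0=0$ and $K=\{f_j-h_{j-1}:1\le j\le k\}^\perp$.

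On the orthogonal complement of these $2k$ vectors $\Pi_K$ is the identity, so that part can be ignored. Apply Lemma 5.2 to $L=\Pi_K$, with blocks $\operatorname{span}\{e_j\}$ and $\operatorname{span}\{u_j\}$, and with $F_i=\operatorname{span}\{e_j,u_j:j\le i+1\}$ for $i\le k-2$.

For the resulting cone $QK$, the triple $(0,0,Qx^*)$ is a solution, and the output satisfies $x\perp Qh_k$. Apply $Q$ to (14) and take the inner product with $Qx^*-x$. This gives

$$1\le2\sqrt k\,\big(\operatorname{dist}(x,QK)+\|Ax-b\|\big).$$

Hence the residual is at least $1/\sqrt{8k}>d_0/(4k)$. ∎

## 6 Concluding remarks

When $s_k^2>\theta$, Theorem 5.1 identifies $kD_k$ as the order of the deterministic product complexity of (1) on $\mathcal C_k(s)$ at accuracy $1/(4k)$. Algorithm 1 attains it for all such $s$ and $k$ simultaneously. When $s_k^2\le\theta$, Theorem 3.1(c) gives $J_k\le4k$, so an iteration costs a bounded number of products on average.

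Several questions remain. The lower bounds do not cover randomized methods, and a factor $O(\eta)$ separates the bounds on $\mathcal C_0(s)$. The parameters $\theta$ and $\xi$ are fixed, so the dynamic scaling of [11] is not analyzed. Finally, the method stores $W$ and the current Krylov basis, and each inner step spends $O(m\dim W)$ arithmetic operations on deflation. We have not studied rounding errors or run numerical experiments.

## A Comparing $D_\ell$ with a polynomial degree

The following result bounds $D_\ell$ using only every $\ell$th singular value. If $\ell>m_\theta$, then $D_\ell=1$ by definition.

**Proposition A.1.** *Let $1\le\ell\le m_\theta$, and let $I$ be a residue class modulo $\ell$ in $\{1,\dots,m_\theta\}$. Then*

$$D_\ell\le4\eta\,\nu(\{s_i^2/\theta:i\in I\}).$$

*Proof.* Let $\theta=1$ and $d=\nu(\{s_i^2:i\in I\})$. Since $s_1>1$, we have $\eta\ge2$. The polynomial $(1-t/s_1^2)^{\lceil s_1^2\rceil}$ shows that $d\le\lceil s_1^2\rceil<2^\eta$. By Lemma 4.1(b), $d$ is attained by $q(t)=\prod_l(1-t/\gamma_l)$ with $1\le\gamma_1\le\dots\le\gamma_d$.

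Suppose $\tilde q$ is obtained from $q$ by replacing $\gamma_1,\dots,\gamma_j$ with numbers $\mu_1,\dots,\mu_j\ge\gamma_j$. Then

$$|\tilde q(t)|\le\max\{1,|q(t)|\}\qquad\forall t\ge0. \tag{16}$$

Indeed, for $t\le2\gamma_j$ every factor of $\tilde q$ has modulus at most $1$. For $t>2\gamma_j$ and $l\le j$, we have $|1-t/\mu_l|\le t/\gamma_j-1\le|1-t/\gamma_l|$.

Let the nodes $t_0,\dots,t_n$ attain $D_\ell=n+1\ge2$. Put $\gamma_0=0$ and $\gamma_{d+1}=\infty$, and define

$$G_i=\{t\in(\gamma_i,\gamma_{i+1}):|q(t)|>1/2\},\qquad i=0,\dots,d.$$

Each $G_i$ is an interval, because $\ln|q|$ is concave on $(\gamma_i,\gamma_{i+1})$. It contains at most one node, because any two nodes enclose a squared singular value with index in $I$. Since $q$ decreases on $(0,\gamma_1)$, the only node that can lie in $G_0$ is $t_0=1$.

For each integer $a\ge0$ with $2^a\le d$, the sets $G_i$ with $2^a\le i<2^{a+1}$ contain at most $2^a$ nodes, all larger than $\gamma_{2^a}$. Let $q_a$ be obtained from $q$ by replacing equally many of its smallest roots with these nodes. There are at most $\eta$ such polynomials, and each satisfies (16). Define

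$$p(t)=(1-t)\,q(t)^{\eta+1}\prod_aq_a(t).$$

Then $p(0)=1$, and $p$ vanishes at every node in $\bigcup_iG_i$. At every other node $t$ among $t_0,\dots,t_{n-1}$, we have $|q(t)|\le1/2$ and $1\le t\le s_1^2\le2^\eta$, so $|p(t)|\le1/2$.

By Lemma 4.1(a) and (c), $n\le\deg p\le1+d(2\eta+1)$. Hence $D_\ell\le d(2\eta+3)\le4\eta d$. ∎
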